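# Convergence Rates of an Adaptive Finite Element Method for Control Constrained Problems on Convex Polygons, Uniformly in the Control Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of the Poisson equation on a convex polygon, with an upper control bound in $L^2$ and a desired state in $H^2\cap H_0^1$. The control cost consists of a quadratic term with weight $\alpha>0$ and a general nonnegative convex term. We analyze an adaptive method based on $C^1$ approximations of the co-state, assuming that the discrete problems are solved exactly. The estimator is reliable, and a weighted sum of energy error and estimator contracts in every step. For small bulk parameters, the $L^2$ error in the state on $N$ elements is $O(N^{-s})$ for every $s<1$. For the standard quadratic cost it is $O(N^{-1})$, and the computed control attains the optimal value up to $O(N^{-2})$. All constants are independent of the control cost, in particular of $\alpha$. Neither a fine initial mesh nor any assumption on the active set is needed. For the quadratic cost, we show that the rate $N^{-1}$ is sharp. We also show that no $N$-dimensional space chosen in advance achieves a better rate than $N^{-1/2}/\log N$ uniformly in $\alpha$, even for smooth data.

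**Mathematics Subject Classification (2020).** Primary 65N30; Secondary 49M25, 65N50.

**Keywords.** Distributed optimal control, control constraints, adaptive finite elements, parameter robustness, optimal convergence rates.

## 1. Introduction

We study adaptive finite element approximations of a control constrained problem whose control cost may be arbitrarily small. Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon with boundary $\Gamma$. Given $f,\psi\in L^2(\Omega)$ and $y^d\in V:=H^2(\Omega)\cap H^1_0(\Omega)$, the problem is to

$$\text{minimize } J(u):=\frac12\|y(u)-y^d\|_{0,\Omega}^2+\int_\Omega j(u)\,dx, \tag{1.1a}$$

$$\text{subject to } -\Delta y(u)=f+u,\quad y(u)\in H^1_0(\Omega), \tag{1.1b}$$

$$u\in K:=\{w\in L^2(\Omega)\mid w\le\psi\text{ a.e. in }\Omega\}. \tag{1.1c}$$

Here $j(s)=\frac\alpha2s^2+k(s)$ with $\alpha>0$. The function $k:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous, with $k(0)=0$ and $k(\min(\psi,0))\in L^1(\Omega)$. The case $k=0$ is the problem treated by Gaevskaya, Hoppe, Iliash and Kieweg [12]. Other choices of $k$ add, for instance, a constant lower bound or an $L^1$ cost.

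Let $\beta_0(t)$ be the maximizer of $s\mapsto st-j(s)$. The function $\beta_0$ is nondecreasing and Lipschitz continuous, and $\beta_0(0)=0$. We set

$$\beta(x,t):=\min(\psi(x),\beta_0(t)),\qquad \lambda(t):=\max(-\beta_0(t),0),$$

and suppress the argument $x$. The unique optimal control $u$, the state $y=y(u)$ and the co-state $p\in V$ satisfy

$$-\Delta p=y^d-y,\qquad u=\beta(p). \tag{1.2}$$

The function $\lambda$ is nonincreasing and vanishes on $[0,\infty)$. Distinguishing the signs of $\beta_0(t)$ gives

$$|\beta(t)+\lambda(t)|\le|\psi|,\qquad t\in\mathbb R. \tag{1.3}$$

For $k=0$, and more generally for $k(s)=c|s|$ with $c\ge0$, the function $\lambda$ is convex.

We approximate (1.1) by the loop

$$\text{SOLVE}\to\text{ESTIMATE}\to\text{MARK}\to\text{REFINE}. \tag{1.4}$$

The convergence analysis of (1.4) for control constrained problems was begun in [12], on the basis of the estimator from [19]. The argument there requires a mesh size below a power of $\alpha$. Error reduction is obtained asymptotically, under strict complementarity and non-degeneracy conditions. Plain convergence without such hypotheses is proved in [22]. Contraction and optimal rates are known for fixed $\alpha$ and sufficiently fine initial meshes [16, 24].

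These results give no uniform information as $\alpha\to0$, although the experiments in [12] already go down to $\alpha=10^{-5}$. The dependence on $\alpha$ is studied in [14, 15]. The quasi-best approximation and reliability constants obtained there grow like $\alpha^{-1/2}$, unless the mesh is fine relative to $\alpha$. For bounded controls, robust a priori estimates [28] and a posteriori estimates at $\alpha=0$ [11] are available under structural conditions on the co-state. With the one-sided bound (1.1c), the controls need not stay bounded and may tend to measures (cf. [8]).

We give an adaptive method whose analysis does not depend on the control cost. It produces approximations $y_\ell$, $p_\ell$, $u_\ell\in K$ and an estimator $\eta_\ell$ on triangulations $\mathcal T_\ell$. With $\Phi:=|f+\Delta y^d|+|\psi|$, the results are as follows.

1. On every mesh, $J(u_\ell)-J(u)+\|y-y_\ell\|_{0,\Omega}^2+\alpha\|u-u_\ell\|_{0,\Omega}^2\le C\eta_\ell^2$ (Theorem 4.5).
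2. For every bulk parameter, an error reduction property holds from the first step on (Theorem 5.1).
3. For bulk parameters below a threshold depending only on $\mathcal T_0$, we have $\eta_\ell\le C\|\Phi\|_{0,\Omega}(\#\mathcal T_\ell)^{-s}$ for all $s<1$. If $\lambda$ is convex, this holds for $s=1$ (Theorem 6.5).
4. For $k=0$, the exponent $s=1$ is sharp. Spaces of dimension $N$ chosen in advance cannot beat $N^{-1/2}/\log N$ uniformly in $\alpha$ (Theorems 7.1 and 7.2).

The constants in items 1–3 depend at most on $\mathcal T_0$, the bulk parameter and $s$. For the quadratic cost, adaptivity therefore at least doubles the order attainable uniformly in $\alpha$, even on a square and for smooth data. We know of no earlier adaptive method for (1.1) with proven contraction or optimal rates uniformly in $\alpha$.

The discretization differs from that of [12]. We eliminate state and control and use $C^1$ elements of degree six for the resulting fourth order equation. Our hypotheses on $\Omega$ and $y^d$ are stronger than those of [12], but cover its numerical example. Rough desired states are discussed in Remark 6.6. We assume exact integration and exact discrete solutions, and we count elements rather than arithmetic operations.

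Several tools are known. Dual formulations of this type appear in [7], a posteriori bounds for the cost by duality in [13], and the implicit discretization of the control in [20]. Contraction and cardinality are treated along the lines of [6, 27]; see [4] for an obstacle problem and [5] for $C^1$ elements. For $k=0$, the limit $\alpha\to0$ is a plate obstacle problem, and estimators for such problems are given in [3, 18]. In our case the obstacle coincides with the boundary values of $p$, so that the mass of the discrete control is only estimated with a weight vanishing on $\Gamma$. The main new steps are a comparison argument at the boundary that works for all costs at once (Lemma 4.4 and Proposition 4.6), and a uniform approximation result for the co-state (Proposition 6.4).

Sections 2 and 3 describe the discretization and the adaptive loop. Reliability is proved in Section 4, error reduction in Section 5, and the rates in Section 6. Section 7 contains the lower bounds.

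## 2. Finite element discretization

Since $\Omega$ is a convex polygon, $\Delta:V\to L^2(\Omega)$ is an isomorphism and $\|\Delta v\|_{0,\Omega}=|v|_{2,\Omega}$ (see [17]). We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$ and put $g:=-f-\Delta y^d$, so that $\Phi=|g|+|\psi|$. The function

$$G(t):=\max_{s\le\psi}\,(st-j(s))=t\beta(t)-j(\beta(t))$$

is convex in $t$ with derivative $\beta$. We define

$$E(v):=\frac12\|\Delta v\|_{0,\Omega}^2+\int_\Omega G(v)\,dx-(g,v),\qquad v\in V.$$

For $w\in K$ and $v\in V$, integration by parts gives

$$(y(w)-y^d,\Delta v)=(g-w,v), \tag{2.1}$$

and hence

$$J(w)+E(v)=\frac12\|y(w)-y^d-\Delta v\|_{0,\Omega}^2+\int_\Omega\big(G(v)+j(w)-wv\big)\,dx\ge0. \tag{2.2}$$

The unique minimizer $p$ of $E$ is characterized by

$$(\Delta p,\Delta v)+(\beta(p),v)=(g,v),\qquad v\in V. \tag{2.3}$$

By (2.1) and (2.3), the right-hand side of (2.2) vanishes for $v=p$ and $w=\beta(p)$. This proves (1.2) and $J(u)=-E(p)$.

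Let $\mathcal T_0$ be any conforming triangulation of $\Omega$, and let $\mathbb T$ be the set of its conforming refinements by newest vertex bisection. Unless stated otherwise, the constants hidden in $\lesssim$ and $\approx$ depend only on $\mathcal T_0$. We use the following facts [1, 6, 21, 27].

- **(M1)** Only finitely many triangles, and hence finitely many vertex patches, occur up to similarity.
- **(M2)** If $\mathcal T_{i+1}$ is the coarsest conforming refinement of $\mathcal T_i$ that bisects all elements of $\mathcal M_i\subset\mathcal T_i$, then $\#\mathcal T_\ell-\#\mathcal T_0\lesssim\sum_{i<\ell}\#\mathcal M_i$.
- **(M3)** Any $\mathcal T,\mathcal T'\in\mathbb T$ have a common refinement in $\mathbb T$ with at most $\#\mathcal T+\#\mathcal T'-\#\mathcal T_0$ elements.

For $\mathcal T\in\mathbb T$ we use the nested spaces

$$V_{\mathcal T}:=\{v\in C^1(\overline\Omega)\mid v|_\Gamma=0,\ v|_T\in P_6(T),\ T\in\mathcal T\}.$$

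The discrete co-state $p_{\mathcal T}$ minimizes $E$ over $V_{\mathcal T}$. With $\hat u_{\mathcal T}:=\beta(p_{\mathcal T})$, it satisfies

$$(\Delta p_{\mathcal T},\Delta v)+(\hat u_{\mathcal T},v)=(g,v),\qquad v\in V_{\mathcal T}. \tag{2.4}$$

The discrete state is $y_{\mathcal T}:=y^d+\Delta p_{\mathcal T}$. The discrete control will be $\hat u_{\mathcal T}$, modified in a thin layer along $\Gamma$.

**Local notation.** We put $h_T:=|T|^{1/2}$. For a vertex $z$, let $\varphi_z$ be the piecewise linear hat function, $\omega_z$ its support, and $h_z:=\operatorname{diam}\omega_z$. We write $z\sim z'$ if $z$ and $z'$ belong to a common element, which includes $z=z'$. Each vertex carries a weight $b_z$ and a polynomial space $Q_z$.

- For an *interior vertex*, $b_z:=1$ and $Q_z:=\{q\in P_6\mid\Delta^2q=0\}$.
- A *side vertex* is a vertex on $\Gamma$ that is not a corner of $\Omega$. Here we use Cartesian coordinates centered at $z$, with $x_2$ along the inner normal. We set $b_z:=x_2/h_z$ and $Q_z:=\operatorname{span}\{x_2,x_1x_2\}$.
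- For a *corner*, $b_z:=d_1d_2/h_z^2$ and $Q_z:=\{0\}$, where $d_1,d_2$ are the distances to the lines containing the two adjacent sides.

We further set

$$\|v\|_z^2:=\sum_{i=0}^2h_z^{2i-4}|v|_{i,\omega_z}^2,\qquad a_z(v):=\min_{q\in Q_z}\|v-q\|_z,$$

$$A_z(v):=a_z(v)+h_z^2\|\Phi\|_{0,\omega_z},\qquad A_{\mathcal T}(v)^2:=\sum_zA_z(v)^2 .$$

By (M1) and scaling,

$$\|v\|_{L^\infty(\omega_z)}\lesssim h_z\|v\|_z,\qquad v\in H^2(\omega_z), \tag{2.5a}$$

$$a_z(v)\le\min_{q\in Q_z\cap P_1}\|v-q\|_z\lesssim|v|_{2,\omega_z},\qquad v\in V, \tag{2.5b}$$

$$|v|\lesssim h_z\|v\|_z\,b_z\ \text{ on }\omega_z,\qquad v\in V_{\mathcal T}+Q_z. \tag{2.5c}$$

The first two are the inequalities of Sobolev and Poincaré. For (2.5c) with $z\in\Gamma$, note that $v$ vanishes on the boundary edges through $z$, and that $\nabla v(z)=0$ if $z$ is a corner. If an element $T\subset\omega_z$ contains such an edge, then $v|_T$ is divisible by the distance to its line. If it does not, that distance is comparable to $|x-z|$ on $T$.

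**Boundary cells.** For a vertex $z\in\Gamma$, let $I_z$ be the union of the two halves of boundary edges adjacent to $z$. For a side vertex we define the rectangle

$$R_z:=\{x\mid (x_1,0)\in I_z,\ 0<x_2<\tau h_z\}.$$

For the corners, taken in some order, $R_z$ is the set $\{x\in\Omega\mid\operatorname{dist}(x,I_z)<\tau h_z\}$ with all previously defined cells removed.

We have $\varphi_z\ge\frac12$ on $I_z$ and $|\nabla\varphi_z|\lesssim h_z^{-1}$. The hat function of a side vertex vanishes on all other sides. Hence we can fix $\tau>0$, depending only on $\mathcal T_0$, such that the cells lie in $\Omega$, are disjoint up to null sets, and satisfy $\varphi_z\ge\frac14$ on $R_z$. With $\Omega^\circ:=\Omega\setminus\bigcup_zR_z$, we have

$$\operatorname{dist}(x,\Gamma)\gtrsim h_T,\qquad x\in T\cap\Omega^\circ. \tag{2.6}$$

Indeed, a nearest boundary point $x'$ lies in some $I_z$, and then $|x-x'|\ge\tau h_z$. By shape regularity, either $|x-x'|\gtrsim h_T$ or $h_z\approx h_T$.

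**The discrete control.** We set $\tilde p:=p_{\mathcal T}$ on $\Omega^\circ$ and $\tilde p:=0$ on the corner cells. On a rectangle $R_z$ we set $\tilde p:=q_z+c_zb_z$. Here $q_z\in Q_z$ realizes $a_z(p_{\mathcal T})$, and $c_z$ is the solution of least modulus of the scalar equation

$$\int_{R_z}\big(\beta(q_z+c_zb_z)-\hat u_{\mathcal T}\big)b_z\,dx=0. \tag{2.7}$$

Since $\beta$ is continuous and monotone, (2.5c) applied to $p_{\mathcal T}-q_z$ shows that $c_z$ exists and $|c_z|\lesssim h_za_z(p_{\mathcal T})$. Thus, on every cell,

$$|p_{\mathcal T}-\tilde p|\lesssim h_za_z(p_{\mathcal T})\,b_z\quad\text{on }R_z. \tag{2.8}$$

The discrete control is $u_{\mathcal T}:=\beta(\tilde p)\in K$. We measure the error by the duality gap

$$\operatorname{err}(\mathcal T)^2:=J(u_{\mathcal T})+E(p_{\mathcal T})=\big(J(u_{\mathcal T})-J(u)\big)+\big(E(p_{\mathcal T})-E(p)\big). \tag{2.9}$$

By strong convexity,

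$$2\big(J(u_{\mathcal T})-J(u)\big)\ge\|y-y(u_{\mathcal T})\|_{0,\Omega}^2+\alpha\|u-u_{\mathcal T}\|_{0,\Omega}^2, \tag{2.10a}$$

$$2\big(E(p_{\mathcal T})-E(p)\big)\ge|p-p_{\mathcal T}|_{2,\Omega}^2=\|y-y_{\mathcal T}\|_{0,\Omega}^2. \tag{2.10b}$$

For $k=0$, the co-control of [12] is $\sigma=\max(p-\alpha\psi,0)$. Its approximation $\max(p_{\mathcal T}-\alpha\psi,0)$ therefore has an error $\lesssim\operatorname{err}(\mathcal T)$ in $L^\infty(\Omega)$.

## 3. The adaptive loop

Quantities associated with $\mathcal T_\ell$ carry the index $\ell$. The step SOLVE computes $p_\ell$ from (2.4). The step ESTIMATE evaluates the following indicators at $v=p_\ell$:

$$\begin{aligned}\eta_T^2(v):={}&h_T^4\|\Phi\|_{0,T}^2+h_T^4\|\Delta^2v\|_{0,T}^2+h_T\|[\Delta v]\|_{0,\partial T}^2+h_T^3\|[\partial_\nu\Delta v]\|_{0,\partial T\setminus\Gamma}^2\\&+\delta_T^\Gamma\,h_T^2|v|_{3,T}^2+\delta_T^c\,h_T\|D^2v\|_{0,\partial T\cap\Gamma}^2 .\end{aligned} \tag{3.1}$$

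Brackets denote jumps on interior edges and traces on $\Gamma$. We put $\delta_T^\Gamma=1$ if $T$ meets $\Gamma$, and $\delta_T^c=1$ if $T$ contains a corner. Otherwise these numbers are zero. The formula involves neither $\alpha$ nor $k$. For $\mathcal M\subset\mathcal T$ we write $\eta_{\mathcal T}^2(\mathcal M):=\sum_{T\in\mathcal M}\eta_T^2(p_{\mathcal T})$, and $\eta_{\mathcal T}:=\eta_{\mathcal T}(\mathcal T)$.

Given $0<\Theta\le1$, the step MARK selects a set $\mathcal M_\ell\subset\mathcal T_\ell$ of minimal cardinality satisfying the bulk criterion

$$\Theta\,\eta_\ell^2\le\eta_\ell^2(\mathcal M_\ell). \tag{3.2}$$

The step REFINE is carried out as in (M2). The control $u_\ell$ is only needed as output.

Testing (2.4) with $p_{\mathcal T}$ and using the monotonicity of $\beta$ gives $|p_{\mathcal T}|_{2,\Omega}^2\le(g-\beta(0),p_{\mathcal T})$. The same argument applies to $p$. Together with inverse estimates, this yields

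$$|p|_{2,\Omega}+|p_{\mathcal T}|_{2,\Omega}+\eta_{\mathcal T}\lesssim\|\Phi\|_{0,\Omega}. \tag{3.3}$$

We exclude the trivial case $\Phi=0$, so that $\eta_{\mathcal T}>0$.

## 4. Reliability and a localized error bound

We fix $\mathcal T\in\mathbb T$ and put $r(v):=(g,v)-(\Delta p_{\mathcal T},\Delta v)$.

**Lemma 4.1.** *For $v\in V_{\mathcal T}$,*

$$A_z(v)^2\lesssim\sum_{T\subset\omega_z}\eta_T^2(v),\qquad\eta_T(v)\lesssim\sum_{z\in T}A_z(v). \tag{4.1}$$

*In particular, $\eta_{\mathcal T}\approx A_{\mathcal T}(p_{\mathcal T})$. Moreover,*

$$|r(v)|\lesssim\sum_zA_z(p_{\mathcal T})\|v\|_z,\qquad v\in V. \tag{4.2}$$

*Proof.* Consider the $C^1$ piecewise sextics on $\omega_z$ that vanish on the boundary edges through $z$. Define a seminorm on this space by collecting the following terms of (3.1) for $T\subset\omega_z$: those with $\Delta^2v$, the jumps on edges through $z$, the terms with $\delta_T^\Gamma$ if $z\in\Gamma$, and those with $\delta_T^c$ if $z$ is a corner.

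The kernel of this seminorm is $Q_z$. Indeed, a biharmonic polynomial $w$ with $w=\partial_\nu w=\Delta w=\partial_\nu\Delta w=0$ on a line is zero. So every member of the kernel is a single biharmonic polynomial. At a side vertex it is a quadratic with $v=\Delta v=0$ for $x_2=0$. At a corner it is affine and vanishes on two lines. Conversely, $Q_z$ lies in the kernel.

By (M1), the seminorm is uniformly equivalent to $a_z$. Every term of $\eta_T(v)$ involving $v$ occurs for some vertex of $T$, which proves (4.1). Elementwise integration by parts, the trace inequality and (4.1) give (4.2). $\square$

**Lemma 4.2.** *Let $v\in V$ and $q_z\in Q_z$ be given, and put $e_z:=\sum_{z'\sim z}\|v-q_{z'}\|_{z'}$. There is $v_{\mathcal T}\in V_{\mathcal T}$ such that, for all $z$,*

$$\|v-v_{\mathcal T}\|_z\lesssim e_z,\qquad|v_{\mathcal T}-q_z|\lesssim h_ze_zb_z\ \text{ on }\omega_z. \tag{4.3}$$

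*Proof.* We use the Argyris element of degree six. Its degrees of freedom are the derivatives up to order two at the vertices, one value and two normal derivatives on each edge, and one interior value. Assign each of them to a vertex $z$ of the vertex, edge or triangle carrying it, and take its value from $q_z$.

The resulting $C^1$ function $v_{\mathcal T}$ vanishes on each boundary edge, because $q_z$ does so for both endpoints. On $T\subset\omega_z$, each degree of freedom of $v_{\mathcal T}-q_z$ equals that of some $q_{z'}-q_z$ with $z'\in T$. Since $\|q_{z'}-q_z\|_{0,T}\lesssim h_z^2e_z$, scaling gives $\|v_{\mathcal T}-q_z\|_z\lesssim e_z$. The triangle inequality and (2.5c) complete the proof. $\square$

The next lemma uses the upper bound on the control to estimate its local mass.

**Lemma 4.3.** *For vertices $z\in\Gamma$ and for $v\in V$, respectively,*

$$h_z\int_{R_z}|\hat u_{\mathcal T}|\,b_z\,dx\lesssim A_z(p_{\mathcal T}),\qquad\int_{\Omega^\circ}|\hat u_{\mathcal T}|\,|v|\,dx\lesssim\sum_zA_z(p_{\mathcal T})\|v\|_z. \tag{4.4}$$

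*Proof.* We first construct, for every vertex $z$, a function $\theta_z\in V_{\mathcal T}$ with support in $\omega_z$ such that

$$\theta_z\ge\tfrac12b_z\varphi_z^4,\qquad\|\theta_z\|_z\lesssim h_z^{-1}. \tag{4.5}$$

On a triangle with vertices $z,z',z''$ we prescribe the Bernstein–Bézier coefficients $c$ of degree six. The corresponding coefficients $b$ of $b_z$ are bounded and nonnegative, since $b_z$ is a product of nonnegative affine functions. We take $c=b$ whenever the first index is at least four, and

$$c_{321}=\nu'b_{420},\qquad c_{312}=\nu''b_{402},\qquad c_{222}=M.$$

All other coefficients are zero. The numbers $\nu',\nu''$ are attached to the edges $zz'$ and $zz''$, and vanish for boundary edges.

For an interior edge $zz'$, let $t_1z+t_2z'+t_3z''$ be the third vertex of the neighboring triangle, in barycentric coordinates, so that $t_3<0$. Denoting the coefficients on that triangle by $\tilde c$, the conditions for $C^1$ continuity are [23, Chapter 2]

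$$\tilde c_{m,n,1}=t_1c_{m+1,n,0}+t_2c_{m,n+1,0}+t_3c_{m,n,1},\qquad m+n=5.$$

They hold for $m\ge4$ because $b_z$ is a polynomial, and they are trivial for $m\le2$. For $m=3$ they hold with $\nu':=t_1/(1-t_3)$. Moreover, $\theta_z$ and $\nabla\theta_z$ vanish on the edges opposite to $z$, and $\theta_z$ vanishes on boundary edges through $z$. Thus $\theta_z\in V_{\mathcal T}$.

Only the terms with $c_{321}$ and $c_{312}$ can be negative. By Young's inequality, for a large $M$ depending only on $\mathcal T_0$,

$$60|\nu'|b_{420}\varphi_z^3\varphi_{z'}^2\varphi_{z''}\le\tfrac{15}2b_{420}\varphi_z^4\varphi_{z'}^2+45M\varphi_z^2\varphi_{z'}^2\varphi_{z''}^2,$$

and likewise for $c_{312}$. So $\theta_z$ dominates one half of the part of the expansion of $b_z$ with first index at least four. That part dominates $b_z\varphi_z^4$, since $b_z\varphi_z^4$ has no other nonzero coefficients and $b_z(1-\varphi_z^4)$ has nonnegative coefficients. This proves (4.5).

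For $q\in Q_z$ we have $(\Delta q,\Delta\theta_z)=0$. From $\hat u_{\mathcal T}\le\psi$ we get $|\hat u_{\mathcal T}|\le2|\psi|-\hat u_{\mathcal T}$. Hence (2.4), with $q$ realizing $a_z(p_{\mathcal T})$, gives

$$(|\hat u_{\mathcal T}|,\theta_z)\le(2|\psi|-g,\theta_z)+(\Delta(p_{\mathcal T}-q),\Delta\theta_z)\lesssim h_z^{-1}A_z(p_{\mathcal T}). \tag{4.6}$$

Now $\theta_z\gtrsim b_z$ on $R_z$, and $\sum_z\theta_z\gtrsim1$ on $\Omega^\circ$ by (2.6). Together with (2.5a), this proves (4.4). $\square$

The weight $b_z$ in (4.4) does not exclude concentration at $\Gamma$. For controls generated by $Q_z$, concentration is impossible, whatever the cost.

**Lemma 4.4.** *For a side vertex $z$ and $q\in Q_z$,*

$$\int_{R_z}\lambda(q)\,dx\le\frac2\tau\int_{R_z}\lambda(q)\,b_z\,dx. \tag{4.7}$$

*Proof.* For fixed $x_1$ we have $q=cx_2$. If $c\ge0$, then $\lambda(q)=0$. If $c<0$, then $\lambda(q)$ is nondecreasing in $x_2$. The function $b_z$ is increasing in $x_2$, with mean $\tau/2$ on $(0,\tau h_z)$. Apply Chebyshev's integral inequality in $x_2$ and integrate over $x_1$. $\square$

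**Theorem 4.5.** *There is a constant $C_1$, depending only on $\mathcal T_0$, such that for every problem (1.1) and every $\mathcal T\in\mathbb T$,*

$$\operatorname{err}(\mathcal T)^2\le C_1\eta_{\mathcal T}^2. \tag{4.8}$$

*Proof.* We abbreviate $A_z:=A_z(p_{\mathcal T})$. On a corner cell, $|u_{\mathcal T}|\le|\psi|$. On a rectangle we have $\tilde p\in Q_z$, so (1.3), (4.7) and (2.7) give

$$\int_{R_z}|u_{\mathcal T}|\,dx\lesssim\Big|\int_{R_z}\hat u_{\mathcal T}b_z\,dx\Big|+\int_{R_z}|\psi|\,dx .$$

In view of (4.4), we obtain in both cases

$$h_z\int_{R_z}|u_{\mathcal T}|\,dx\lesssim A_z. \tag{4.9}$$

We use (2.2) with $w=u_{\mathcal T}$ and $v=p_{\mathcal T}$. The integrand there equals

$$G(p_{\mathcal T})-G(\tilde p)-u_{\mathcal T}(p_{\mathcal T}-\tilde p)\le(\hat u_{\mathcal T}-u_{\mathcal T})(p_{\mathcal T}-\tilde p).$$

It vanishes on $\Omega^\circ$. Its integral over $R_z$ is $\lesssim A_z^2$ by (2.8), (4.4) and (4.9).

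By (2.1), the norm in (2.2) is the supremum of $r(v)-(u_{\mathcal T},v)$ over $v\in V$ with $|v|_{2,\Omega}=1$. For such $v$, choose $q_z\in Q_z\cap P_1$ by (2.5b) and then $v_{\mathcal T}$ by Lemma 4.2. We have $\sum_ze_z^2\lesssim1$. At a side vertex $q_z$ is a multiple of $b_z$, and at a corner it is zero. Therefore (2.4) and (2.7) imply

$$r(v)-(u_{\mathcal T},v)=r(v-v_{\mathcal T})-(u_{\mathcal T},v-v_{\mathcal T})+\sum_{z\in\Gamma}\int_{R_z}(\hat u_{\mathcal T}-u_{\mathcal T})(v_{\mathcal T}-q_z)\,dx .$$

By (2.5a), (4.2)–(4.4) and (4.9), each of the three terms is $\lesssim\sum_zA_ze_z\lesssim\eta_{\mathcal T}$. $\square$

The following estimate takes the place of both Céa's lemma and discrete reliability.

**Proposition 4.6.** *We have*

$$|p-p_{\mathcal T}|_{2,\Omega}^2\lesssim\sum_z\sum_{z'\sim z}A_z(p_{\mathcal T})\,a_{z'}(p), \tag{4.10}$$

$$\eta_{\mathcal T}\approx A_{\mathcal T}(p). \tag{4.11}$$

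*Proof.* Let $q_z$ realize $a_z(p)$, and let $v_{\mathcal T}$ and $e_z$ be given by Lemma 4.2 for $v=p$. Put

$$D:=G(p)-G(p_{\mathcal T})-\hat u_{\mathcal T}(p-p_{\mathcal T})\ge0.$$

Expanding $E$ at $p_{\mathcal T}$ and using (2.4), we find

$$E(p_{\mathcal T})-E(p)\le r(p-v_{\mathcal T})+\int_\Omega\big(\hat u_{\mathcal T}(v_{\mathcal T}-p)-D\big)\,dx. \tag{4.12}$$

The first term and the integral over $\Omega^\circ$ are bounded above by a multiple of $\sum_zA_z(p_{\mathcal T})e_z$, owing to (4.2)–(4.4).

On a rectangle $R_z$ we compare $p$ with

$$\bar q:=q_z+\frac2\tau\|p-q_z\|_{L^\infty(\omega_z)}b_z\in Q_z.$$

On a corner cell we take $\bar q:=0$. Convexity of $G$, used twice, and (1.3) yield

$$\begin{aligned}\hat u_{\mathcal T}(\bar q-p)-D&=G(p_{\mathcal T})+\hat u_{\mathcal T}(\bar q-p_{\mathcal T})-G(p)\le G(\bar q)-G(p)\\&\le\beta(\bar q)(\bar q-p)\le\lambda(\bar q)(p-\bar q)+|\psi|\,|p-\bar q| .\end{aligned}$$

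On a corner cell, $\lambda(\bar q)=0$. On a rectangle, Lemma 4.4 gives

$$\int_{R_z}\lambda(\bar q)(p-\bar q)\,dx\le\|p-q_z\|_{L^\infty(\omega_z)}\int_{R_z}\lambda(\bar q)\Big(1-\frac2\tau b_z\Big)dx\le0.$$

In both cases $|p-\bar q|\lesssim h_ze_z$ and $|v_{\mathcal T}-\bar q|\lesssim h_ze_zb_z$. Consequently,

$$\int_{R_z}\big(\hat u_{\mathcal T}(v_{\mathcal T}-p)-D\big)dx\lesssim h_ze_z\int_{R_z}\big(|\psi|+|\hat u_{\mathcal T}|b_z\big)dx\lesssim A_z(p_{\mathcal T})e_z.$$

With (4.12) and (2.10b), this proves (4.10).

By (2.5b) and (4.10),

$$|A_{\mathcal T}(p)-A_{\mathcal T}(p_{\mathcal T})|^2\lesssim|p-p_{\mathcal T}|_{2,\Omega}^2\lesssim A_{\mathcal T}(p)A_{\mathcal T}(p_{\mathcal T}).$$

Thus the two quantities are comparable, and (4.11) follows from Lemma 4.1. $\square$

The equivalence (4.11) relates the estimator to local polynomial approximation of the exact co-state. We neither claim nor need a bound of $\eta_{\mathcal T}$ by $\operatorname{err}(\mathcal T)$.

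## 5. Error reduction property

**Theorem 5.1.** *Let $0<\Theta\le1$. There are $\kappa>0$ and $0<\rho<1$, depending only on $\mathcal T_0$ and $\Theta$, such that for every problem (1.1) and all $\ell\ge0$,*

$$E(p_{\ell+1})-E(p)+\kappa\eta_{\ell+1}^2\le\rho\,\big(E(p_\ell)-E(p)+\kappa\eta_\ell^2\big). \tag{5.1}$$

*In particular, with $C$ depending only on $\mathcal T_0$ and $\Theta$,*

$$\eta_\ell^2\le C\rho^{\ell-i}\eta_i^2\quad(i\le\ell),\qquad\operatorname{err}(\mathcal T_\ell)^2\le C\rho^\ell\|\Phi\|_{0,\Omega}^2. \tag{5.2}$$

*Proof.* Let $\mathcal T_*\in\mathbb T$ refine $\mathcal T$, with discrete co-state $p_*$ and estimator $\eta_*$. Every term in (3.1) contains at least one factor $h_T$. The function $p_{\mathcal T}$ has no jumps inside elements of $\mathcal T$, and the numbers $\delta_T^\Gamma,\delta_T^c$ do not increase from an element to its children. Inverse estimates therefore give

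$$\eta_*\le\big(\eta_{\mathcal T}^2-(1-2^{-1/2})\,\eta_{\mathcal T}^2(\mathcal T\setminus\mathcal T_*)\big)^{1/2}+C|p_*-p_{\mathcal T}|_{2,\Omega}. \tag{5.3}$$

Since $V_{\mathcal T}\subset V_{\mathcal T_*}$, strong convexity gives

$$|p_*-p_{\mathcal T}|_{2,\Omega}^2\le2\big(E(p_{\mathcal T})-E(p_*)\big). \tag{5.4}$$

Put $\vartheta:=(1-2^{-1/2})\Theta$. By (3.2), (5.3), (5.4) and Young's inequality, there is $\kappa>0$ such that

$$\kappa\eta_{\ell+1}^2\le\kappa(1-\vartheta/2)\eta_\ell^2+E(p_\ell)-E(p_{\ell+1}).$$

Hence $E(p_\ell)-E(p)+\kappa\eta_\ell^2$ decreases by at least $\kappa\vartheta\eta_\ell^2/2$. By Theorem 4.5, this quantity lies between $\kappa\eta_\ell^2$ and $(C_1+\kappa)\eta_\ell^2$. This proves (5.1) with $\rho:=1-\kappa\vartheta/(2C_1+2\kappa)$. The bounds (5.2) follow with (3.3). $\square$

From (5.3), (5.4) and Theorem 4.5 we also obtain

$$\eta_*\lesssim\eta_{\mathcal T}\quad\text{whenever }\mathcal T_*\text{ refines }\mathcal T. \tag{5.5}$$

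## 6. Convergence rates

We first compare the adaptive meshes with the best possible ones. For $s>0$, let

$$\mathbb A_s:=\sup_{N\ge\#\mathcal T_0}N^s\min\{\eta_{\mathcal T}\mid\mathcal T\in\mathbb T,\ \#\mathcal T\le N\}.$$

**Lemma 6.1.** *There is $C_2\ge1$, depending only on $\mathcal T_0$, with the following property. If $\mathcal T_*$ refines $\mathcal T$, then some $\mathcal R\subset\mathcal T$ satisfies*

$$\#\mathcal R\lesssim\#\mathcal T_*-\#\mathcal T,\qquad\eta_{\mathcal T}^2\le C_2\big(\eta_{\mathcal T}^2(\mathcal R)+\eta_*^2\big).$$

*Proof.* Let $\mathcal Z$ be the set of vertices of elements in $\mathcal T\setminus\mathcal T_*$. Let $\mathcal R$ consist of the elements having a vertex $z$ with $z\sim z'$ for some $z'\in\mathcal Z$. The bound on $\#\mathcal R$ follows from (M1).

The patches of vertices outside $\mathcal Z$ are the same in both meshes. So (4.11) on $\mathcal T_*$ gives $\sum_{z\notin\mathcal Z}A_z(p)^2\lesssim\eta_*^2$. We split the sum in (4.10) according to whether $z'\in\mathcal Z$, and use (4.1) and (4.11). This gives

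$$|p-p_{\mathcal T}|_{2,\Omega}^2\lesssim\eta_{\mathcal T}\big(\eta_{\mathcal T}(\mathcal R)+\eta_*\big).$$

Elements outside $\mathcal R$ have no vertex in $\mathcal Z$. Hence (4.1) and (2.5b) show that $\eta_{\mathcal T}(\mathcal T\setminus\mathcal R)\lesssim\eta_*+|p-p_{\mathcal T}|_{2,\Omega}$. Young's inequality concludes the proof. $\square$

**Theorem 6.2.** *Let $0<\Theta\le\Theta_0:=1/(2C_2)$ and $s>0$. Then $(\#\mathcal T_\ell)^s\eta_\ell\le C\,\mathbb A_s$ for all $\ell$, where $C$ depends only on $\mathcal T_0$, $\Theta$ and $s$.*

*Proof.* In this proof, constants may also depend on $\Theta$ and $s$. Assume $\mathbb A_s<\infty$. For a small constant $c>0$, choose $\mathcal T'\in\mathbb T$ of minimal cardinality with $\eta_{\mathcal T'}\le c\,\eta_i$. Then $\#\mathcal T'-\#\mathcal T_0\lesssim(\mathbb A_s/\eta_i)^{1/s}$.

Let $\mathcal T_*$ be the common refinement of $\mathcal T_i$ and $\mathcal T'$ from (M3). By (5.5), we can fix $c$ such that $\eta_*^2\le\Theta_0\eta_i^2$. The set $\mathcal R$ of Lemma 6.1 then satisfies (3.2). By minimality, $\#\mathcal M_i\lesssim(\mathbb A_s/\eta_i)^{1/s}$. Now (M2) and (5.2) give

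$$\#\mathcal T_\ell-\#\mathcal T_0\lesssim\sum_{i<\ell}(\mathbb A_s/\eta_i)^{1/s}\lesssim(\mathbb A_s/\eta_\ell)^{1/s}.$$

Finally, $(\#\mathcal T_0)^s\eta_\ell\lesssim(\#\mathcal T_0)^s\eta_0\le\mathbb A_s$. $\square$

It remains to bound $\mathbb A_s$ independently of the cost. Dividing $f,\psi,y^d$ by $c>0$ and replacing $j(s)$ by $c^{-2}j(cs)$ divides $p$, $p_{\mathcal T}$ and $\eta_{\mathcal T}$ by $c$. This preserves all our assumptions, so we may assume $\|\Phi\|_{0,\Omega}=1$. We put

$$\varepsilon:=\tfrac18\ \text{ if }\lambda\text{ is convex},\qquad\varepsilon:=0\ \text{ otherwise}.$$

Let $d(x):=\operatorname{dist}(x,\Gamma)$, let $\mathcal C$ be the set of corners, and let

$$\Omega_\varrho:=\{x\in\Omega\mid\varrho/4\le\operatorname{dist}(x,\mathcal C)\le4\varrho\}.$$

The next lemma is a weighted counterpart, up to the boundary, of Frehse's interior $H^3$ estimate for the plate obstacle problem [10].

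**Lemma 6.3.** *Let $\|\Phi\|_{0,\Omega}=1$. There is $\gamma\in(0,1)$, depending only on $\Omega$, such that for all discs $B$ of radius $r$ and all $\varrho>0$,*

$$|p|_{2,B\cap\Omega}\lesssim r^\gamma,\qquad\|d^{-\varepsilon}D^3p\|_{0,\Omega_\varrho}\lesssim\varrho^{\gamma-1-\varepsilon}. \tag{6.1}$$

*Proof.* The function $\zeta:=\Delta p=y-y^d$ belongs to $V$ and satisfies $\Delta\zeta=g-u$. By (1.3),

$$|-\Delta\zeta+\lambda(p)|\le\Phi. \tag{6.2}$$

Let $\mu:=(d+\delta)^{-2\varepsilon}$ with $\delta>0$. On a convex domain, Hardy's inequality reads $\|w/d\|_{0,\Omega}\le2\|\nabla w\|_{0,\Omega}$ for $w\in H_0^1(\Omega)$ (see [25]). We apply it to $\mu^{1/2}w$ and use $|\nabla\mu|\le2\varepsilon\mu/d$. This gives

$$\|\mu^{1/2}w/d\|_{0,\Omega}\le\tfrac83\|\mu^{1/2}\nabla w\|_{0,\Omega},\qquad\int_\Omega|\nabla\mu|\,|w|\,|\nabla w|\,dx\le\tfrac23\int_\Omega\mu|\nabla w|^2dx. \tag{6.3}$$

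We claim that

$$(\lambda(p),\mu\zeta)=\int_\Omega\mu|\lambda'(p)|\,|\nabla p|^2dx-\int_\Omega\lambda(p)\nabla\mu\cdot\nabla p\,dx\ge0. \tag{6.4}$$

The identity follows by integration by parts, since $\lambda(p)\in H^1_0(\Omega)$. For $\varepsilon=0$ the sign is clear. If $\lambda$ is convex, then $|\lambda'|$ is nonincreasing. With $\Lambda(t):=\int_t^\infty|\lambda'|^{1/2}$, it follows that $\lambda\le|\lambda'|^{1/2}\Lambda$. Thus $w:=\Lambda(p)\in H^1_0(\Omega)$ satisfies $|\nabla w|^2=|\lambda'(p)||\nabla p|^2$ and $\lambda(p)|\nabla p|\le w|\nabla w|$. So (6.3) implies (6.4).

We now test $-\Delta\zeta+\lambda(p)$ with $\mu\zeta$. By (6.2)–(6.4),

$$\tfrac13\|\mu^{1/2}\nabla\zeta\|_{0,\Omega}^2\le\|\mu\zeta\|_{0,\Omega}\lesssim\|\mu^{1/2}\nabla\zeta\|_{0,\Omega}.$$

Letting $\delta\to0$ yields $\|d^{-\varepsilon}\nabla\zeta\|_{0,\Omega}\lesssim1$.

On a convex polygon, $\Delta:W^{2,q}\cap H^1_0\to L^q$ is an isomorphism for some $2<q<\infty$ [17, Chapter 4]. Since $H^1\subset L^q$, we get $\|p\|_{W^{2,q}(\Omega)}\lesssim1$. The first bound in (6.1) follows with $\gamma:=1-2/q$. Moreover, $\nabla p$ is Hölder continuous with exponent $\gamma$ and vanishes at the corners. Hence $|\nabla p(x)|\lesssim\operatorname{dist}(x,\mathcal C)^\gamma$.

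For the second bound we may assume $\varrho\lesssim1$. Cover $\Omega_\varrho$ by a bounded number of discs $B$ of radius comparable to $\varrho$, such that either $3B\subset\Omega$, or $B$ is centered on $\Gamma$ and $3B\cap\Omega$ is a half disc. In the first case $d\approx\varrho$ on $2B$. In the second case we extend $p$ and $\zeta$ by odd reflection and replace $d$ by the comparable function $|x_2|$. In both cases $\Delta\partial_ip=\partial_i\zeta$ in $2B$.

Write $\partial_ip$ as the Newtonian potential of $\partial_i\zeta|_{2B}$ plus a harmonic function. The weight $|x_2|^{-2\varepsilon}$ belongs to the Muckenhoupt class $A_2$. So the Calderón–Zygmund estimate for the second derivatives of the potential holds in the weighted $L^2$ norm [26, Chapter V]. With interior estimates for the harmonic part, we obtain

$$\|d^{-\varepsilon}D^3p\|_{0,B}\lesssim\|d^{-\varepsilon}\nabla\zeta\|_{0,2B}+\varrho^{-2-\varepsilon}\|\nabla p\|_{0,2B}\lesssim1+\varrho^{\gamma-1-\varepsilon}\lesssim\varrho^{\gamma-1-\varepsilon}.\qquad\square$$

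**Proposition 6.4.** *For $0<s<1$ we have $\mathbb A_s\le C\|\Phi\|_{0,\Omega}$, where $C$ depends only on $\mathcal T_0$ and $s$. If $\lambda$ is convex, this also holds for $s=1$.*

*Proof.* Let $\|\Phi\|_{0,\Omega}=1$. We consider the closed dyadic squares $S$ that meet $\overline\Omega$ and have side length $r_S<2\operatorname{diam}\Omega$. Let $A(S)$ be the supremum of $A_z(p)$ over all patches, in all meshes of $\mathbb T$, with $z\in S$ and $r_S/2<h_z\le r_S$. Such patches lie in the concentric square $3S$. We put $A(S):=0$ if there are none.

For $0<t\le1$, call $S$ *bad* if $A(S)>t$. We show that

$$\#\{S\text{ bad}\}\lesssim t^{-2/3}L(t), \tag{6.5}$$

where $L(t):=1$ if $\varepsilon=\frac18$, and $L(t):=\log(2/t)$ if $\varepsilon=0$.

*Step 1: squares near the boundary.* Call $S$ *inner* if $7S\subset\Omega$. Let $\mathcal N$ consist of the squares that are not inner, together with the maximal inner squares. Every $S\in\mathcal N$ lies within distance $\lesssim r_S$ of $\Gamma$. For $S\in\mathcal N$, put $S^*:=7S\cap\Omega$ and

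$$m(S):=r_S^2\|\Phi\|_{0,S^*}+\begin{cases}|p|_{2,S^*}&\text{if }\operatorname{dist}(S,\mathcal C)\le20r_S,\\ r_S|p|_{3,S^*}&\text{otherwise.}\end{cases}$$

Then $A(S)\lesssim m(S)$. In the first case this is (2.5b). In the second case it is the Bramble–Hilbert argument. Indeed, $P_2\subset Q_z$ at interior vertices. At side vertices we have $p=\Delta p=0$ on $\Gamma$, and the quadratics with these boundary conditions form $Q_z$.

Fix a side length $r$. There are $\lesssim1/r$ squares of this size in $\mathcal N$, and a bounded number of them belong to the first case. We group the others by the dyadic number $\varrho$ with $\varrho\le\operatorname{dist}(S,\mathcal C)<2\varrho$. Each group has $\lesssim\varrho/r$ members. Their sets $S^*$ lie in $\Omega_\varrho$, have bounded overlap, and satisfy $d\lesssim r$. Hölder's inequality and (6.1) give

$$\begin{aligned}\sum_{S\in\mathcal N,\ r_S=r}m(S)^{2/3}&\lesssim r^{2/3}+r^{2\gamma/3}+\sum_{r\le\varrho\lesssim1}(\varrho/r)^{2/3}\big(r^{1+\varepsilon}\varrho^{\gamma-1-\varepsilon}\big)^{2/3}\\&\lesssim\sum_{r\le\varrho\lesssim1}(r/\varrho)^{2\varepsilon/3}\varrho^{2\gamma/3}.\end{aligned} \tag{6.6}$$

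The last expression is bounded. For $\varepsilon=\frac18$, its sum over all dyadic $r$ is bounded as well.

*Step 2: inner squares.* Let $W$ be a maximal inner square of side $r$, and put $m:=m(W)$. There is $q\in P_2$ with $\sum_{i\le2}r^{i-2}|p-q|_{i,7W}\lesssim m$. Test (2.3) with a nonnegative cut-off function supported in $7W$ and equal to one on $5W$. As in (4.6), we find that $F:=\Delta^2p=g-u$ satisfies

$$r\|F\|_{L^1(5W)}\lesssim m.$$

Let $\Psi(x):=|x|^2\log(|x|/r)/(8\pi)$, a fundamental solution of $\Delta^2$. In $5W$ we have

$$p-q=\int_{5W}\Psi(\cdot-\xi)F(\xi)\,d\xi+H,$$

where $H$ is biharmonic and $|H|\lesssim rm$. Thus $|D^5H|\lesssim r^{-4}m$ on $3W$.

Taylor polynomials of degree four of biharmonic functions belong to $Q_z$ at interior vertices, and $|D^5\Psi(x)|\lesssim|x|^{-3}$. For a patch $\omega_z\subset3W$ we therefore get

$$a_z(H)\lesssim(h_z/r)^4m,\qquad a_z(\Psi(\cdot-\xi))\lesssim h_z\big(1+|\xi-z|/h_z\big)^{-3}.$$

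For $|\xi-z|\le2h_z$, the second bound follows instead by scaling, since replacing $r$ by $h_z$ changes $\Psi$ only by a quadratic polynomial.

We apply Minkowski's inequality to the seminorm $a_z$ and sum over the $4^i$ squares $S\subset W$ of side $2^{-i}r$. This yields

$$\sum_SA(S)\lesssim2^{-i}r\|F\|_{L^1(5W)}+4^{-i}m+2^{-i}r^2\|\Phi\|_{0,3W}\lesssim2^{-i}m.$$

Hence the number of bad squares in $W$ is at most a constant times

$$\sum_{i\ge0}\min\big(4^i,\,2^{-i}m/t\big)\lesssim(m(W)/t)^{2/3}.$$

*Step 3: counting.* A bad square that is not inner satisfies $1\lesssim(m(S)/t)^{2/3}$. By (2.5b) and (6.1), we have $A(S)\lesssim r_S^\gamma$ for all $S$, so every bad square has $r_S\gtrsim t^{1/\gamma}$. Therefore

$$\#\{S\text{ bad}\}\lesssim t^{-2/3}\sum_{S\in\mathcal N,\ r_S\gtrsim t^{1/\gamma}}m(S)^{2/3}.$$

The sum involves $\lesssim\log(2/t)$ side lengths, and (6.6) gives (6.5).

*Step 4: the mesh.* We use thresholding as in [2]. Starting from $\mathcal T_0$, repeatedly mark and refine all elements having a vertex with $A_z(p)>t$. Each marked triangle lies in $3S$ for a bad square $S$ of comparable size. Each square accounts for a bounded number of triangles generated by bisection, and no triangle is marked twice. So the process stops. By (M2), (6.5) and (4.11), its final mesh satisfies

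$$\#\mathcal T\le Ct^{-2/3}L(t),\qquad\eta_{\mathcal T}^2\lesssim t^2\,\#\mathcal T\lesssim t^{4/3}L(t).$$

For large $N$, choose $t$ with $Ct^{-2/3}L(t)=N$. Then

$$N^s\eta_{\mathcal T}\lesssim t^{2(1-s)/3}L(t)^{s+1/2}.$$

This is bounded if $s<1$, or if $s=1$ and $L=1$. The remaining values of $N$ are covered by (3.3). $\square$

Theorems 4.5 and 6.2, Proposition 6.4 and (2.10) now give the main result.

**Theorem 6.5.** *Let $\Omega$ be a convex polygon, $f,\psi\in L^2(\Omega)$, $y^d\in H^2(\Omega)\cap H_0^1(\Omega)$, and let $j$ be as in Section 1. Let $\mathcal T_0$ be arbitrary and $0<\Theta\le\Theta_0(\mathcal T_0)$. Then, for $0<s<1$ and all $\ell\ge0$, the method of Section 3 satisfies*

$$J(u_\ell)-J(u)+\|y-y_\ell\|_{0,\Omega}^2+|p-p_\ell|_{2,\Omega}^2+\alpha\|u-u_\ell\|_{0,\Omega}^2\le C\,\|\Phi\|_{0,\Omega}^2\,(\#\mathcal T_\ell)^{-2s}. \tag{6.7}$$

*The constant $C$ depends only on $\mathcal T_0$, $\Theta$ and $s$. If $\lambda$ is convex, in particular if $k=0$, then (6.7) holds with $s=1$.*

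**Remark 6.6.** If $y^d$ is only in $L^2(\Omega)$, the method can be applied with any $\bar y^d\in V$ in its place. Let $\bar J$, $\bar u$ and $\bar y$ refer to the modified problem. We have

$$J(u_\ell)-J(u)=\bar J(u_\ell)-\bar J(u)+(y(u_\ell)-y,\bar y^d-y^d).$$

Use $\bar J(w)-\bar J(\bar u)\ge\frac12\|y(w)-\bar y\|_{0,\Omega}^2$ for $w=u$ and $w=u_\ell$. Young's inequality then gives

$$J(u_\ell)-J(u)\le2\big(\bar J(u_\ell)-\bar J(\bar u)\big)+\|y^d-\bar y^d\|_{0,\Omega}^2 .$$

The first term is bounded by (6.7) for the modified data, so the estimate remains independent of the cost.

## 7. Lower bounds

In this section $k=0$ and $y^d=\psi=0$. Then $y=\Delta p$, and the solution is positively homogeneous in $f$. Theorem 6.5 gives $\|y-y_\ell\|_{0,\Omega}\le C\|f\|_{0,\Omega}/\#\mathcal T_\ell$ for all $\alpha>0$, with piecewise quartic $y_\ell$. We first show that this order cannot be improved.

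**Theorem 7.1.** *Let $k=0$, $y^d=\psi=0$ and $n\in\mathbb N$. There is $c>0$, depending only on $\mathcal T_0$ and $n$, with the following property. For every $N\ge\#\mathcal T_0$ there is $f$ with $\|f\|_{0,\Omega}\le1$ such that, for all $\alpha>0$,*

$$\|y-v\|_{0,\Omega}\ge cN^{-1}$$

*whenever $v$ is a piecewise polynomial of degree $n$ on some $\mathcal T\in\mathbb T$ with $\#\mathcal T\le N$.*

*Proof.* Divide a fixed square in $\Omega$ into cells of side $h$ with centers $\xi_i$. Let $\chi_0\ge0$ be a nonzero smooth function with compact support in $(-\frac12,\frac12)^2$, and set

$$p:=h^4\sum_i\chi_0\big((\cdot-\xi_i)/h\big),\qquad f:=-\Delta^2p.$$

Then $\|f\|_{0,\Omega}\lesssim1$. Since $p\ge0$, we have $\beta(p)=0$, so $p$ solves (2.3) for every $\alpha$.

By shape regularity, the edges of $\mathcal T$ have total length $\lesssim N^{1/2}$. They therefore meet $\lesssim N+N^{1/2}/h$ cells. We choose $h\approx N^{-1/2}$ so small that this is at most half of all cells. On each remaining cell $v$ is a polynomial, and the $L^2$ norm of $\Delta p-v$ there is at least $c(n)h^3$. Summation gives $\|y-v\|_{0,\Omega}\ge ch^2$. It remains to normalize $f$. $\square$

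Without adaptivity, at most half of this order can be reached uniformly in $\alpha$.

**Theorem 7.2.** *Let $k=0$, $y^d=\psi=0$ and $n\in\mathbb N$. There is $c>0$, depending only on $\Omega$ and $n$, with the following property. For every subspace $X\subset L^2(\Omega)$ of dimension $N\ge2$ there is a smooth $f$ with $\|f\|_{C^n(\overline\Omega)}\le1$ such that, for all sufficiently small $\alpha>0$,*

$$\inf_{v\in X}\|y-v\|_{0,\Omega}\ge\frac{c}{N^{1/2}\log N}.$$

*Proof.* Fix a disc $B$ with $3B\subset\Omega$, and a function $0\le\chi\in C_c^\infty(3B)$ with $\chi=1$ on $2B$. Choose $h\approx N^{-1/2}$ with $h<\frac12$, and points $\xi_1,\dots,\xi_{2N}\in B$, such that the discs of radius $2h$ around them are disjoint and lie in $2B$. Put $L:=\log(1/h)$ and

$$P(x):=\tfrac14\big((|x|^2+h^2)\log(|x|/h)-|x|^2+h^2\big)\ \text{ for }|x|\ge h,\qquad P(x):=0\ \text{ for }|x|<h.$$

Then $P\in C^2$, $P\ge0$ and $\Delta P=\max(\log(|x|/h),0)$. The functions $p_i:=L^{-1}\chi P(\cdot-\xi_i)\in V$ are nonnegative and satisfy

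$$\Delta^2p_i=\mu_i-f_i.$$

Here $\mu_i$ is the uniform measure of mass $2\pi/L$ on the circle $|x-\xi_i|=h$, on which $p_i$ vanishes. The function $f_i$ is smooth and vanishes on $2B$. Its $C^n$ norm is bounded independently of $i$ and $N$.

Let $p^\alpha$ be the co-state for $f=f_i$, and put $p^\alpha_-:=\max(-p^\alpha,0)$. Then $\beta(p^\alpha)=-p^\alpha_-/\alpha$. Testing the equations for $p^\alpha$ and $p_i$ with their difference gives

$$\|\Delta(p^\alpha-p_i)\|_{0,\Omega}^2+\alpha^{-1}\|p^\alpha_-\|_{0,\Omega}^2\le\int p^\alpha_-\,d\mu_i .$$

By (3.3), the family $p^\alpha$ is bounded in $H^2(\Omega)$ and hence relatively compact in $C(\overline\Omega)$. As $\alpha\to0$, it follows that $p_-^\alpha\to0$, first in $L^2(\Omega)$ and then uniformly. Thus the optimal states $\Delta p^\alpha$ converge to $\Delta p_i$ in $L^2(\Omega)$.

Let $\chi_0$ be smooth, compactly supported in the disc of radius two, and equal to one on the unit disc. Put $\chi_i:=\chi_0((\cdot-\xi_i)/h)$. Then $\|\Delta\chi_i\|_{0,\Omega}=c_0/h$ with $c_0>0$, and the functions $w_i:=(h/c_0)\Delta\chi_i$ are orthonormal. Moreover,

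$$(\Delta p_i,w_{i'})=\frac h{c_0}\int\chi_{i'}\,d\mu_i=\frac{2\pi h}{c_0L}\,\delta_{ii'}.$$

Let $Y$ be the orthogonal projection of $X$ onto the span of $w_1,\dots,w_{2N}$. Since $\dim Y\le N$, we have $\sum_i\operatorname{dist}(w_i,Y)^2\ge N$. For some $i$, therefore,

$$\operatorname{dist}(\Delta p_i,X)\ge\frac{2\pi h}{c_0L}\operatorname{dist}(w_i,Y)\ge\frac{\sqrt2\,\pi h}{c_0L}.$$

Normalizing $f_i$ and taking $\alpha$ small proves the assertion. $\square$
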